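\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\sd}{\mathrm{sd}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\pair}[2]{\left|\left\langle #1,\,#2\right\rangle\right|}
\allowdisplaybreaks

\title{A Short Regret Analysis of Combinatorial Multivariant Bandits\\ with an Application to Episodic Reinforcement Learning}
\author{Claude}
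\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a one-page analysis of the CUCB-MT algorithm of Liu et al.\ (2024), under exactly the hypotheses of their general regret theorem. The proof subtracts one threshold from the error of each arm and bounds what remains by one integral. It also shows that the theorem needs a correction. When the confidence widths have a time-independent envelope, we obtain both published bounds, without the factor $\log K$ that the original proof incurs. For arbitrary time-varying widths our leading terms carry a logarithmic factor. A two-arm example shows that this factor is necessary, so the published statement is false in that generality. Finally, we use the same argument to give a short proof of their minimax bound for episodic reinforcement learning, including its lower-order term.
\end{abstract}

\section{Introduction}

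In a combinatorial multi-armed bandit with probabilistic triggering, each action reveals the outcomes of a random set of base arms \citep{chen2016,wang2017}. \citet{liu2024} allow these outcomes to be vectors. Their model, CMAB-MT, contains tabular episodic reinforcement learning (RL): the arms are the transition distributions, and a trajectory triggers the ones it visits. Other related work is discussed in Appendix~\ref{app:related}.

The main theorem of \citet[Theorem 1]{liu2024} concerns an optimistic algorithm, CUCB-MT. In the notation recalled below, it asserts the regret bounds
\begin{gather}
O\Bigg(\sum_{i\in[m]}\bigg[\frac{\bar F+\bar G}{\Delta_i^{\min}}+(\bar I+\bar J)\log\frac{(\bar I+\bar J)K}{\Delta_i^{\min}}\bigg]\Bigg),\label{eq:old1}\\
O\Big(\sqrt{m(\bar F+\bar G)T}+m(\bar I+\bar J)\log(KT)\Big).\label{eq:old2}
\end{gather}
In their proof, the $O(\cdot)$ absorbs an additive $3m\bar wd+2\Delta_{\max}$ and a factor $3+\log K$ on the leading term. The proof applies Cauchy--Schwarz across arms and splits the regret over three events. It then runs two amortization arguments, each with its own piecewise allocation function and case analysis. One of these case analyses is invalid when triggering is random (Remark~\ref{rmk:gap}).

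\textbf{Our Contributions.}
We keep the arms separate and subtract from the error of each arm a threshold proportional to its share of the budget $\bar F+\bar G$. A single integral then bounds the $1/\sqrt N$ terms, the $1/N$ terms and the unobserved arms together. This proves Theorem~\ref{thm:main}. The proof, in Appendix~\ref{app:main}, uses no outside result.

Theorem~\ref{thm:main} has the same hypotheses as the published theorem. Its conclusion is \eqref{eq:old1}--\eqref{eq:old2} with $\bar F+\bar G$ multiplied by a logarithmic factor, which equals $1$ when the widths have a time-independent envelope. We do not prove \eqref{eq:old1}--\eqref{eq:old2} without this factor for arbitrary widths, because both bounds are then false. Theorem~\ref{thm:lower} gives instances that satisfy every hypothesis, violate both bounds, and attain ours up to constants.

The correction costs nothing in the applications of \citet{liu2024}. Only one of them, the minimax bound for episodic RL, uses time-varying widths. We prove that bound in full as Theorem~\ref{thm:rl}.

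\section{The CMAB-MT Model}

This section recalls the setting of \citet{liu2024}.

\textbf{Notations.} We write $[m]=\{1,\dots,m\}$ and $x^+=\max\{x,0\}$. For a vector $\bx$, the vector of absolute values is $|\bx|$. Logarithms are natural.

\subsection{Framework Setup}

\textbf{Learning Process.} There are $m$ arms with outcomes in $[0,1]^d$. In each round the outcomes are drawn afresh from an unknown distribution in a known class, with mean $\bmu=(\bmu_1,\dots,\bmu_m)$. Candidate parameters $\tilde\bmu$ range over the means of this class. In round $t$ the agent plays an action $\pi_t\in\Pi$ and observes the outcomes of a random set $\tau_t\subseteq[m]$. Given the past and $\pi_t$, arm $i$ belongs to $\tau_t$ with probability $q_i^{\pi_t}$.

\textbf{Learning Objective.} Action $\pi$ has expected reward $r(\pi;\bmu)\ge0$, and $\pi^*$ maximizes it. The $(\alpha,\beta)$-approximate regret is
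\[
\Reg(T)=\sum_{t=1}^T\big(\alpha\beta\, r(\pi^*;\bmu)-\E\, r(\pi_t;\bmu)\big).
\]

\subsection{Key Quantities and Conditions}

The batch size is $K=\max_\pi\sum_i q_i^\pi>0$. The gap of an action is $\Delta_\pi=(\alpha r(\pi^*;\bmu)-r(\pi;\bmu))^+$. We set $\Delta_{\max}=\sup_\pi\Delta_\pi$ and $\Delta_i^{\min}=\inf\{\Delta_\pi: q_i^\pi>0,\ \Delta_\pi>0\}$, with $\inf\emptyset=\infty$.

The smoothness condition has two versions, called MTPM and MTPM+. Put $\langle\bx,\bw\rangle=|\bx|^\top\bw$ in the first and $\langle\bx,\bw\rangle=\bx^\top\bw$ in the second. In both, the pairing is linear in $\bw$, and $\bx\mapsto|\langle\bx,\bw\rangle|$ is a seminorm when $\bw\ge0$.

\begin{condition}[1-norm MTPM or MTPM+ smoothness]\label{cond:smooth}
There are $\bar w>0$ and weights $\bw_i^{\tilde\bmu,\pi}\in[0,\bar w]^d$ such that, for all $\pi$ and $\tilde\bmu$ and every choice of the true distribution,
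\[
|r(\pi;\tilde\bmu)-r(\pi;\bmu)|\le\sum_{i\in[m]}q_i^\pi\pair{\tilde\bmu_i-\bmu_i}{\bw_i^{\tilde\bmu,\pi}}.
\]
\end{condition}

\section{The CUCB-MT Algorithm and Its Regret}

Let $N_{t-1,i}$ be the number of observations of arm $i$ before round $t$, and let $\hat\bmu_{t-1,i}$ be their average, initially $\boldsymbol 0$. The algorithm uses nonnegative widths $F_{t,i},I_{t,i}$, which may depend on the history, to form
\[
\cC_t(\pi)=\Big\{\tilde\bmu:\ \pair{\tilde\bmu_i-\hat\bmu_{t-1,i}}{\bw_i^{\tilde\bmu,\pi}}\le\phi_{t,i}\text{ for all }i\Big\},\qquad
\phi_{t,i}=\frac{F_{t,i}}{\sqrt{N_{t-1,i}}}+\frac{I_{t,i}}{N_{t-1,i}}.
\]
Every radius is infinite when $N_{t-1,i}=0$. A joint oracle returns $\pi_t$ and $\tilde\bmu_t\in\cC_t(\pi_t)$, and the agent plays $\pi_t$. With probability at least $\beta$ the oracle \emph{succeeds}, meaning that $r(\pi_t;\tilde\bmu_t)\ge\alpha r(\pi;\tilde\bmu)$ for all $\pi$ and all $\tilde\bmu\in\cC_t(\pi)$.

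\subsection{Regret Bounds and Discussion}

The remaining hypotheses of the published theorem are as follows.

\begin{condition}[Concentration and budgets]\label{cond:conc}
For some nonnegative $G_{t,i},J_{t,i}$, each of the events
\begin{align*}
\cE_{c,1}&=\big\{\bmu\in\cC_t(\pi^*)\text{ for all }t\in[T]\big\},\\
\cE_{c,2}&=\bigg\{\pair{\bmu_i-\hat\bmu_{t-1,i}}{\bw_i^{\tilde\bmu_t,\pi_t}-\bw_i^{\bmu,\pi^*}}\le\frac{G_{t,i}}{\sqrt{N_{t-1,i}}}+\frac{J_{t,i}}{N_{t-1,i}}\text{ for all }t,i\bigg\}
\end{align*}
has probability at least $1-1/T$. Moreover, $\sum_iq_i^{\pi_t}F_{t,i}^2\le\bar F$, $\sum_iq_i^{\pi_t}G_{t,i}^2\le\bar G$, $I_{t,i}\le\bar I$ and $J_{t,i}\le\bar J$.
\end{condition}

The next definition measures how much the widths move over time.

\begin{definition}[Shares and spread]\label{def:share}
Random variables $v_{t,i}$ are \emph{shares} with \emph{spread} $\rho\in[1,\infty]$ if $F_{t,i}^2+G_{t,i}^2\le(\bar F+\bar G)v_{t,i}$ and, for some constants $\ell_i\ge1/K$,
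\begin{equation}\label{eq:share}
\sum_iq_i^{\pi_t}v_{t,i}\le2,\qquad \ell_i\le v_{t,i}\le\rho\,\ell_i .
\end{equation}
Only pairs $(t,i)$ with $q_i^{\pi_t}>0$ are constrained.
\end{definition}

This is not an additional assumption. The \emph{canonical shares} $v_{t,i}=(F_{t,i}^2+G_{t,i}^2)/(\bar F+\bar G)+1/K$, with $0/0=0$, always qualify with $\rho=\infty$.

\begin{theorem}\label{thm:main}
Assume Conditions~\ref{cond:smooth} and~\ref{cond:conc}, and take any shares with spread $\rho\in[1,\infty]$. Put $\Gamma=5(\bar F+\bar G)$, $B=2\bar I+\bar J$, $W=\bar wd$, and
\[
\Lambda_i=1+\log\min\Big\{\rho,\,1+\frac{4KW}{\Delta_i^{\min}}\Big\},\qquad
\Lambda=1+\log\min\Big\{\rho,\,1+\frac{4KT}{m}\Big\}.
\]
If all $\Delta_i^{\min}$ are positive, CUCB-MT satisfies the gap-dependent bound
\begin{equation}\label{eq:dep}
\Reg(T)\le\sum_{i\in[m]}\bigg[\frac{8\Gamma\Lambda_i}{\Delta_i^{\min}}+4B\log\Big(1+\frac{4KB}{\Delta_i^{\min}}\Big)\bigg]+6mW+2\Delta_{\max}.
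\end{equation}
In all cases it satisfies the gap-independent bound
\begin{equation}\label{eq:indep}
\Reg(T)\le6\sqrt{m\Gamma\Lambda T}+4mB\log\Big(1+\frac{4KT}{m}\Big)+3mW+2\Delta_{\max}.
\end{equation}
\end{theorem}

\begin{remark}[Comparison with the published bounds]\label{rmk:cases}
There are three regimes.

(i) Suppose $F_{t,i}^2+G_{t,i}^2\le c_i$ for constants with $\sum_iq_i^{\pi_t}c_i\le\bar F+\bar G$. This holds, for example, when the widths are constants depending only on the arm. The shares $c_i/(\bar F+\bar G)+1/K$ have $\rho=1$. Hence $\Lambda_i=\Lambda=1$, and we get \eqref{eq:old1}--\eqref{eq:old2} with no hidden $\log K$.

(ii) Suppose $F_{t,i}^2+G_{t,i}^2\le\bar F+\bar G$ whenever $q_i^{\pi_t}>0$. This is automatic for deterministic triggering. The canonical shares have $\rho=K+1$, which recovers the factor of order $3+\log K$ in the original proof. In \eqref{eq:indep} this factor now appears under the square root.

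(iii) With no information on the widths, take $\rho=\infty$. The factor $\Lambda_i$ is still independent of $T$, $\bar F$ and $\bar G$.
\end{remark}

\subsection{The Logarithmic Factor Is Necessary}

\begin{theorem}\label{thm:lower}
Let $T\ge1$ and $0<\varepsilon\le1/2$. There is an instance with $m=K=2$, $d=\bar w=1$ and all positive gaps in $[\varepsilon,2\varepsilon]$, together with deterministic widths, for which Conditions~\ref{cond:smooth} and~\ref{cond:conc} hold with
\[
\bar F=\frac{3\varepsilon^2T}{\log(1/\varepsilon)},\qquad \bar G=\bar I=\bar J=0,
\]
and the canonical shares have spread $1/\varepsilon$. On this instance CUCB-MT, with any exact oracle $(\alpha=\beta=1)$, has
\[
\Reg(T)\ \ge\ \frac{\varepsilon T}{2}\ =\ \frac{\bar F\log(1/\varepsilon)}{6\varepsilon}\ =\ \sqrt{\frac{\bar F\,T\log(1/\varepsilon)}{12}} .
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The theorem shows that the leading terms of \eqref{eq:dep} and \eqref{eq:indep} are attained up to constants for every finite $\rho\ge2$. For a concrete contradiction to the published statement, take $\varepsilon=T^{-1/2}\log T$, so that $\bar F\sim6\log T$. The regret is then at least $\frac12\sqrt T\log T$, whereas \eqref{eq:old1} claims $O(\sqrt T)$ and \eqref{eq:old2} claims $O(\sqrt{T\log T})$. The quantities absorbed in those bounds, $\log K$, $m\bar wd$ and $\Delta_{\max}$, are all $O(1)$ here.

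\begin{remark}[The step that fails]\label{rmk:gap}
Step 2 of \citet[Appendix B.3]{liu2024} bounds the gap by the conditional expectation of a sum over $\tau_t$. It then distinguishes two cases according to the realized $\tau_t$. The allocated regret is compared with the gap in one case and with the sum in the other. But the sum dominates the gap only on average over $\tau_t$, so the two comparisons cannot be combined. The difficulty does not arise when $\pi_t$ determines $\tau_t$.
\end{remark}

\section{Application to Episodic Reinforcement Learning}\label{sec:rl}

The minimax RL bound of \citet[Theorem 3]{liu2024} uses data-dependent widths, and its proof invokes the step just described. We show that the bound is nevertheless correct.

\subsection{Setup}

Consider an MDP with $S$ states, $A$ actions, horizon $H$ and initial state $s_1$. An arm is a triple $i=(s,a,h)$, with a known mean reward $r_i\in[0,1]$ and an unknown next-state distribution $p_i$. Actions are deterministic policies, and $q_i^\pi$ is the probability that $\pi$ visits $i$. Thus $m=SAH$ and $K=H$. With the usual value functions, $\Delta_\pi=V_1^*(s_1)-V_1^\pi(s_1)$ and $\Reg(T)=\E\sum_t\Delta_{\pi_t}$.

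For a distribution $p$ and a function $f$ on states, $pf$, $\Var_p(f)$ and $\sd_p(f)$ are the mean, variance and standard deviation of $f$, and $\|f\|_p=\sqrt{p(f^2)}$.

\subsection{The Minimax Bound}

\textbf{Joint Oracle.} Let $L=\log(8SAHT^2)$. In episode $t$, Algorithm 3 of \citet{liu2024} starts from $\overline V_{H+1}=\underline V_{H+1}=0$ and works backwards in $h$. Write $D_h=\overline V_h-\underline V_h$. For an arm $i=(s,a,h)$ with $n=N_{t-1,i}$ and empirical distribution $\hat p_i$, it computes
\begin{align*}
\phi_i&=2\sqrt{L/n}\,\big(\sd_{\hat p_i}(\overline V_{h+1})+\|D_{h+1}\|_{\hat p_i}\big)+5HL/n\qquad(\phi_i=\infty\text{ if }n=0),\\
Q_i&=r_i+\min\big\{\max\nolimits_{s'}\overline V_{h+1}(s'),\ \hat p_i\overline V_{h+1}+\phi_i\big\}.
\end{align*}
The policy $\pi_t$ is greedy for $Q$. For $i=(s,\pi_t(s,h),h)$, it sets $\overline V_h(s)=Q_i$ and $\underline V_h(s)=(r_i+\hat p_i\underline V_{h+1}-\phi_i)^+$.

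\begin{theorem}\label{thm:rl}
This algorithm satisfies
\[
\Reg(T)=O\Big(\sqrt{H^3SATL}+H^2SA(S+L)\big(H+\log(1+\tfrac{T}{SA})\big)\Big).
\]
In particular, $\Reg(T)=O\big(\sqrt{H^3SATL}+H^3S^2AL^{3/2}\big)$.
\end{theorem}

\textbf{Discussion.} The second bound is the published one. The proof, in Appendix~\ref{app:rl}, replaces the empirical variances in $\phi_i$ by the variances of $V^*$. These do not change over time, so the case $\rho=1$ applies.

\section{Other Applications}

The other applications in \citet{liu2024} are bandits with univariate triggered arms, episodic RL with $\ell_1$ confidence sets (their Theorem 2), and probabilistic maximum coverage for goods distribution (their Theorem 4). In each, $F_{t,i}$ is a constant and $G_{t,i}=0$. They fall under Remark~\ref{rmk:cases}(i), so the correction leaves their bounds unchanged. We do not repeat the problem-specific reductions.

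\section{Conclusion and Future Directions}

The regret of CUCB-MT follows from one threshold per arm and one integral. Letting the widths vary over time costs at most the logarithm of their spread, and this cost can occur. The widths in Theorem~\ref{thm:lower} are designed for that purpose. It would be interesting to know whether widths derived from a natural concentration inequality can incur the same cost.

\appendix
\section*{Appendix}

\section{Extended Related Works}\label{app:related}

\textbf{Combinatorial Bandits.} The closest work is \citet{liu2024}, and we know of no other analysis of CUCB-MT in its general form. Step 1 of our proof is their three-term error decomposition. Subtracting a fraction of the gap from each arm is the reverse amortization of \citet{wang2017}. Replacing a triggering probability by the indicator of triggering is the triggering probability equivalence of \citet{liu2023}. Integrals of sample-size thresholds already appear in \citet{chen2016}. Under a related variance-modulated condition, the upper bound of \citet[Theorem 1, case $\lambda=1$]{liu2022} contains a logarithm of the inverse gap, as our $\Lambda_i$ does. Our additions are the single estimate that covers moving thresholds and all error terms at once, and the matching example.

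\textbf{Episodic Reinforcement Learning.} The RL counterpart of reverse amortization is the clipping of \citet{simchowitz2019}. \citet{dann2021} allow general thresholds whose expected total is at most half the gap. \citet{chen2025} use variance weights and variance-dependent clipping, and our shares are an abstract form of that idea. The optimism argument in Appendix~\ref{app:rl} follows \citet{zanette2019} and \citet{liu2024}. Lemma~\ref{lem:var} is a standard total-variance argument \citep{azar2017,zhang2021}. With a different algorithm, \citet{zamir2026} remove all logarithms from the leading term, so Theorem~\ref{thm:rl} is not the best known rate for the problem.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Within round $t$, abbreviate $q_i=q_i^{\pi_t}$, $N_i=N_{t-1,i}$ and $\hat\bmu_i=\hat\bmu_{t-1,i}$. Define
\[
e(v,n)=\min\Big\{W,\ \sqrt{\Gamma v/n}+B/n\Big\},\qquad e(v,0)=W,
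\]
and
\begin{equation}\label{eq:event}
\cE_t=\Big\{\Delta_{\pi_t}\le\sum_iq_i\,e(v_{t,i},N_i)\Big\},\qquad R=\E\sum_{t=1}^T\Delta_{\pi_t}\I\{\cE_t\}.
\end{equation}

\textbf{Step 1: Optimism.}
Suppose that $\cE_{c,1}$ and $\cE_{c,2}$ hold and that the oracle succeeds in round $t$. Then $r(\pi_t;\tilde\bmu_t)\ge\alpha r(\pi^*;\bmu)$. With $\bw_i=\bw_i^{\tilde\bmu_t,\pi_t}$ and $\bw_i^*=\bw_i^{\bmu,\pi^*}$, Condition~\ref{cond:smooth} gives $\Delta_{\pi_t}\le\sum_iq_i|\langle\tilde\bmu_{t,i}-\bmu_i,\bw_i\rangle|$. The $i$-th absolute value is at most $W$. If $N_i\ge1$, it is also at most
\[
\pair{\tilde\bmu_{t,i}-\hat\bmu_i}{\bw_i}+\pair{\bmu_i-\hat\bmu_i}{\bw_i^*}+\pair{\bmu_i-\hat\bmu_i}{\bw_i-\bw_i^*}\le\frac{2F_{t,i}+G_{t,i}}{\sqrt{N_i}}+\frac{B}{N_i}.
\]
Since $(2F_{t,i}+G_{t,i})^2\le5(F_{t,i}^2+G_{t,i}^2)\le\Gamma v_{t,i}$, the event $\cE_t$ holds.

Rewards are nonnegative and success has probability at least $\beta$, so round $t$ contributes at most $\E[\Delta_{\pi_t}\I\{\text{success}\}]$ to the regret. The concentration events fail with total probability at most $2/T$. Hence
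\begin{equation}\label{eq:reduce}
\Reg(T)\le R+2\Delta_{\max}.
\end{equation}
The remaining steps bound $R$ using only \eqref{eq:share} and \eqref{eq:event}.

\textbf{Step 2: Subtract the thresholds.}
Arms with $\Delta_i^{\min}=\infty$ have $q_i=0$ whenever $\Delta_{\pi_t}>0$, so we omit them. Fix $\delta\ge0$ such that every $\delta_i=\max\{\delta,\Delta_i^{\min}\}$ is positive. Put $\theta_i=\delta_i/4$ and define the deterministic functions
\[
\kappa_i(n)=\sup_{\ell_i\le v\le\rho\ell_i}\big(e(v,n)-\theta_iv\big)^+ .
\]
If $\Delta_{\pi_t}>\delta$, every arm with $q_i>0$ has $\delta_i\le\Delta_{\pi_t}$, so \eqref{eq:share} gives $\sum_iq_i\theta_iv_{t,i}\le\Delta_{\pi_t}/2$. If $\cE_t$ also holds, subtracting this sum gives $\Delta_{\pi_t}\le2\sum_iq_i\kappa_i(N_i)$.

Each observation of arm $i$ increases its counter. Thus every deterministic $\kappa\ge0$ satisfies
\begin{equation}\label{eq:count}
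\E\sum_tq_i^{\pi_t}\kappa(N_{t-1,i})=\E\sum_t\I\{i\in\tau_t\}\,\kappa(N_{t-1,i})\le\sum_{n\ge0}\kappa(n).
\end{equation}
It follows that $R\le\delta T+2\sum_i\sum_{n\ge0}\kappa_i(n)$.

\textbf{Step 3: One integral.}
Put $\lambda_i=1+4KW/\delta_i$ and $\varrho_i=\min\{\rho,\lambda_i\}$, and drop the index $i$. Suppose $\kappa(n)>y\ge0$. Then some $v\in[\ell,\rho\ell]$ has $z:=y+\theta v<e(v,n)$. From $z<W$ we get $y<W$ and $v\le W/\theta\le\lambda\ell$, so $v\le\varrho\ell$. We also have, including when $n=0$,
\[
zn\le\sqrt{\Gamma vn}+B\le\frac{zn}{2}+\frac{\Gamma v}{2z}+B .
\]
Since both $z$ and $v/z$ are nondecreasing in $v$,
\[
n\le\frac{\Gamma v}{z^2}+\frac{2B}{z}\le\frac{\Gamma\varrho\ell}{(y+\theta\varrho\ell)(y+\theta\ell)}+\frac{2B}{y+\theta\ell}=:g(y).
\]
The first term of $g$ integrates over $(0,\infty)$ to $\frac{\Gamma}{\theta}\frac{\varrho\log\varrho}{\varrho-1}$, or to $\Gamma/\theta$ if $\varrho=1$. This is at most $\frac\Gamma\theta(1+\log\varrho)$. Therefore
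\[
\sum_{n\ge0}\kappa(n)=\int_0^W\#\{n\ge0:\kappa(n)>y\}\,dy\le\int_0^W(1+g(y))\,dy\le W+\frac{\Gamma}{\theta}(1+\log\varrho)+2B\log\lambda .
\]

\textbf{Step 4: Choose $\delta$.}
Steps 2 and 3 give
\begin{equation}\label{eq:master}
R\le\delta T+\sum_i\bigg[\frac{8\Gamma(1+\log\varrho_i)}{\delta_i}+4B\log\lambda_i+2W\bigg].
\end{equation}
For \eqref{eq:dep}, take $\delta=0$ and use $B\log(1+Wx)\le B\log(1+Bx)+W$ with $x=4K/\Delta_i^{\min}$. For $B>0$ this follows from $1+Wx\le(1+Bx)(1+W/B)$. For \eqref{eq:indep}, take $\delta=\sqrt{8m\Gamma\Lambda/T}+mW/T$. Then $\lambda_i\le1+4KT/m$, and \eqref{eq:master} yields
\begin{equation}\label{eq:R}
R\le6\sqrt{m\Gamma\Lambda T}+4mB\log(1+4KT/m)+3mW .
\end{equation}
Together with \eqref{eq:reduce}, this proves both bounds.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Arm 1 will be triggered with a slowly increasing probability, while its width decreases so as to use a constant part of the budget. Arm 2 serves only to keep action $j$ from being played before round $j$.

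\textbf{Step 1: The instance.}
Let $\gamma=\log(1/\varepsilon)/T$ and $b_j=\varepsilon e^{\gamma j}\in(\varepsilon,1]$ for $j\in[T]$. Choose $\eta>0$ with $\eta(T+1)\le\varepsilon$ and $\eta^2T^3\le\varepsilon^2/\gamma$. The actions are $0,1,\dots,T$, and all of them trigger arm 2. Action $0$ never triggers arm 1. Action $j\ge1$ triggers it with probability $b_j$, independently of the outcomes $(X_1,X_2)$.

Action $0$ pays $1+\varepsilon$, and action $j\ge1$ pays $1-\eta j+(\varepsilon/b_j)X_1\I\{1\in\tau\}+X_2\ge0$. For every distribution on $[0,1]^2$,
\[
r(0;\bmu)=1+\varepsilon,\qquad r(j;\bmu)=1-\eta j+\varepsilon\mu_1+\mu_2 .
\]
Both versions of Condition~\ref{cond:smooth} hold with weight $\varepsilon/b_j\le1$ for arm 1 under action $j\ge1$, and all other weights equal to $1$.

Let the true outcomes be identically $0$. Then $\pi^*=0$ and $\Delta_j=\varepsilon+\eta j\in[\varepsilon,2\varepsilon]$. The empirical means are exact, so both concentration events are certain with $G_{t,i}=I_{t,i}=J_{t,i}=0$. We take
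\[
F_{t,1}^2=\frac{2\varepsilon^2}{\gamma b_t},\qquad F_{t,2}^2=\eta^2t^3 .
\]

\textbf{Step 2: The budget.}
The optimistic value of action $j\ge1$ in round $t$ is
\begin{equation}\label{eq:optval}
\max_{\tilde\bmu\in\cC_t(j)}r(j;\tilde\bmu)=1+\min\{\varepsilon,b_j\phi_{t,1}\}+\min\{1,\phi_{t,2}\}-\eta j .
\end{equation}
In round 1 the radii are infinite, so $\pi_1=1$. For $t\ge2$ we have $\phi_{t,2}=\eta\sqrt{t^3/(t-1)}\in(\eta t,\eta(t+1))$. Every action $j>t$ therefore has optimistic value below $1+\varepsilon$, the value of action $0$. Hence $\pi_t\le t$ always, and
\[
\sum_iq_i^{\pi_t}F_{t,i}^2\le b_tF_{t,1}^2+F_{t,2}^2\le3\varepsilon^2/\gamma=\bar F .
\]
This verifies Condition~\ref{cond:conc}. The canonical shares satisfy $v_{t,1}=\frac{2}{3b_t}+\frac12\in[\frac76,\frac{7}{6\varepsilon}]$ and $v_{t,2}\in[\frac12,\frac56]$, so they have spread $1/\varepsilon$.

\textbf{Step 3: The regret.}
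Since $\pi_s\le s$, we have $\E N_{t-1,1}\le\sum_{s<t}b_s\le b_t/(e^\gamma-1)\le b_t/\gamma$. By Markov's inequality, $N_{t-1,1}\le2b_t/\gamma$ with probability at least $1/2$. On this event $b_t\phi_{t,1}\ge\varepsilon$, so \eqref{eq:optval} with $j=t$ exceeds $1+\varepsilon$, and $\pi_t\neq0$. Each round thus has expected regret at least $\varepsilon/2$.\qed

\section{Proof of Theorem~\ref{thm:rl}}\label{app:rl}

For an arm $i=(s,a,h)$, functions integrated against $p_i$ or $\hat p_i$ are taken at step $h+1$. Put $\sigma_i=\sd_{p_i}(V^*)$ and $M=2(S+L)$. We drop the index $i$ when the arm is fixed.

\subsection{Concentration and Variance Inequalities}

\begin{lemma}[Concentration]\label{lem:conc}
With probability at least $1-1/T$, in every episode and for every arm with $n\ge1$ observations,
\[
|(\hat p-p)V^*|\le2\sigma\sqrt{\frac Ln}+\frac{HL}{n},\qquad
|\sd_{\hat p}(V^*)-\sigma|\le2H\sqrt{\frac Ln},\qquad
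\big\|\sqrt{\hat p}-\sqrt p\big\|_2\le\sqrt{\frac Mn}.
\]
\end{lemma}

\begin{proof}
Draw the successive next states of each arm in advance as an i.i.d.\ sequence, and fix an arm and $n\in[T]$. Bernstein's inequality gives $|(\hat p-p)V^*|\le\sigma\sqrt{2L/n}+2HL/(3n)$, except with probability $2e^{-L}$.

By \citet[Theorem 10]{maurer2009}, the square root of the unbiased sample variance of $n\ge2$ i.i.d.\ variables in $[0,H]$ is within $H\sqrt{2L/(n-1)}$ of their standard deviation, except with probability $2e^{-L}$. Multiplying by $\sqrt{1-1/n}$ gives $|\sd_{\hat p}(V^*)-\sigma|\le H\sqrt{2L/n}+\sigma/n$. As $\sigma\le H/2$, the second claim follows. It is trivial for $n=1$.

By \citet[Theorem I.3]{agrawal2020}, $\E\exp(\zeta\,\KL(\hat p\|p))\le(1-\zeta/n)^{-(S-1)}$ for $0\le\zeta<n$. Markov's inequality with $\zeta=n/2$ gives $\KL(\hat p\|p)\le M/n$, except with probability $e^{-L}$. The third claim follows from $\|\sqrt{\hat p}-\sqrt p\|_2^2\le\KL(\hat p\|p)$. The total failure probability is at most $5SAHTe^{-L}\le1/T$.
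\end{proof}

\begin{lemma}[Total variance]\label{lem:var}
Let $f_1,\dots,f_H$ take values in $[0,H]$, and let $f_{H+1}=0$. Suppose $f_h(s)-p_if\le c_i$, with $c_i\ge0$, for every $i=(s,\pi(s,h),h)$. Then $\sum_iq_i^\pi\Var_{p_i}(f)\le2H\sum_iq_i^\pi c_i$. In particular, $\sum_iq_i^\pi\sigma_i^2\le2H^2$ for every policy $\pi$.
\end{lemma}

\begin{proof}
Let $i_h=(s_h,a_h,h)$ be the trajectory of $\pi$. Shifting the index in the first term gives
\[
\sum_h\E\big[f_{h+1}(s_{h+1})^2-(p_{i_h}f)^2\big]\le\sum_h\E\big[f_h(s_h)^2-(p_{i_h}f)^2\big]\le2H\sum_h\E\, c_{i_h}.
\]
For $f=V^*$ take $c_i=V_h^*(s)-p_iV^*\ge0$. Then $\sum_iq_i^\pi c_i$ telescopes to $V_1^*(s_1)\le H$.
\end{proof}

\subsection{Bounding the Regret}

Failure of the event in Lemma~\ref{lem:conc} costs at most $H$ in expectation. We work on that event, fix an episode $t$, and write $q_i=q_i^{\pi_t}$ and $N_i=N_{t-1,i}$.

\textbf{Step 1: Optimism and pessimism.}
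By construction $\underline V_h\ge0$ and $\overline V_h\le H$. We show $\underline V_h\le V_h^*\le\overline V_h$ by backward induction. Assume it at step $h+1$, and take an arm with $n\ge1$. Standard deviation is a seminorm bounded by $\|\cdot\|_{\hat p}$, so $|\sd_{\hat p}(\overline V)-\sigma|\le\|D\|_{\hat p}+2H\sqrt{L/n}$. Hence
\begin{equation}\label{eq:phi}
|(\hat p-p)V^*|\le2\sigma\sqrt{\frac Ln}+\frac{HL}{n}\le\phi\le2\sqrt{\frac Ln}\big(\sigma+2\|D\|_{\hat p}\big)+\frac{9HL}{n}.
\end{equation}
Thus $r_i+\hat p_i\underline V-\phi_i\le r_i+p_iV^*\le Q_i$, which also holds when $n=0$. This gives the claim at step $h$.

\textbf{Step 2: One quantity controls all errors.}
Put $u_i=\min\{H,\,2\phi_i+|\hat p_i-p_i|D\}$, so that $u_i=H$ if $N_i=0$, and let $U=\sum_iq_iu_i$. For $i=(s,\pi_t(s,h),h)$, the definitions, \eqref{eq:phi} and $0\le\overline V-V^*\le D$ give
\[
\overline V_h(s)-r_i-p_i\overline V\le u_i,\qquad D_h(s)-p_iD\le u_i .
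\]
Sum these along the trajectory of $\pi_t$ and take expectations. The first gives $\overline V_1(s_1)-V_1^{\pi_t}(s_1)\le U$, and the second gives $\E D_h(s_h)\le U$ for every $h$. With Lemma~\ref{lem:var} for $f=D$, we obtain
\begin{equation}\label{eq:U}
\Delta_{\pi_t}\le U,\qquad\sum_iq_i\,p_iD\le HU,\qquad\sum_iq_i\Var_{p_i}(D)\le2HU .
\end{equation}

\textbf{Step 3: Bound $U$.}
Fix an arm with $n\ge1$ and put $x=\sqrt{M/n}$. The third bound of Lemma~\ref{lem:conc}, with the triangle and Cauchy--Schwarz inequalities, gives
\[
\|D\|_{\hat p}\le\|D\|_p+Hx,\qquad|\hat p-p|D\le x\big(\|D\|_{\hat p}+\|D\|_p\big).
\]
Define $\psi(0)=H$, $\psi(n)=10H\sqrt{M/n}$ for $1\le n<1600H^2M$, and $\psi(n)=0$ otherwise. Then
\begin{align*}
u&\overset{(a)}{\le}4\sigma\sqrt{L/n}+10x\|D\|_p+27Hx^2\\
&\overset{(b)}{\le}4\sigma\sqrt{L/n}+227Hx^2+\psi(n)+\frac{pD}{4H}+\frac{\Var_p(D)}{8H}.
\end{align*}
Inequality (a) uses \eqref{eq:phi}, the preceding display and $L\le M$. Inequality (b) uses $\|D\|_p\le pD+\sd_p(D)$ together with
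\[
10x\,\sd_p(D)\le\frac{\Var_p(D)}{8H}+200Hx^2,\qquad 10x\,pD\le\frac{pD}{4H}+\psi(n).
\]
The last bound holds because $10x\le1/(4H)$ when $n\ge1600H^2M$, and $pD\le H$ always.

By \eqref{eq:U}, the two terms involving $D$ contribute at most $U/2$ to $\sum_iq_iu_i$. Therefore
\[
\Delta_{\pi_t}\le U\le2\sum_iq_i\psi(N_i)+2\sum_{i:N_i\ge1}q_i\Big(4\sigma_i\sqrt{L/N_i}+227HM/N_i\Big).
\]

\textbf{Step 4: Apply the general argument.}
In each episode, one of these two terms is at least $\Delta_{\pi_t}/2$. By \eqref{eq:count}, the episodes in which it is the first cost at most $4m\sum_n\psi(n)\le4m(H+800H^2M)$ in expectation. In the other episodes, the event $\cE_t$ of \eqref{eq:event} holds with
\[
v_{t,i}=\frac{\sigma_i^2}{2H^2}+\frac1H,\qquad\Gamma=512H^2L,\qquad B=908HM,\qquad W=2B .
\]
By Lemma~\ref{lem:var} and $K=H$, these $v_{t,i}$ satisfy \eqref{eq:share} with $\rho=1$. So \eqref{eq:R} applies with $\Lambda=1$ and $m=SAH$, which proves the first bound of the theorem.

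For the second bound, put $y=T/(SA)$. The terms $H^3SA(S+L)$ and $H^2S^2A\log(1+y)$ are $O(H^3S^2AL)$. By the arithmetic--geometric mean inequality, the remaining term satisfies
\[
H^2SAL\log(1+y)\le4H^2SAL\,y^{1/4}\le2\sqrt{H^3SATL}+2H^3SAL^{3/2}.
\]
This completes the proof.\qed

\end{document}
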